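# How much do the difference and the ratio of two Gaussian sample covariance matrices have in common?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tests for the equality of two covariance matrices are commonly built from the difference or from the ratio of the sample covariance matrices. We determine how far these two sources overlap under the null hypothesis. The samples are Gaussian, and the dimension $p$ divided by each sample size converges to a limit in $(0,1)$. For every common covariance matrix, the mutual information between the difference matrix and the spectrum of the ratio has exact order $\sqrt p$. The ratio spectrum can be made independent of the difference by appreciably changing only $O(\sqrt p)$ of its spacings on average. If the common covariance matrix has bounded condition number, then the $o(\sqrt p/\log p)$ eigenvalues of the difference nearest zero coincide with those of the ratio minus the identity, up to one scale factor and a vanishing fraction of the mean spacing. We also find the limiting proportion of the variance of eigenvalue counts near this point that the difference explains.

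**MSC2020 subject classifications:** Primary 62H10, 60B20; secondary 62H15, 62B10.

**Keywords and phrases:** Fisher matrix, high-dimensional covariance matrices, maximal correlation, mutual information, random matrix theory.

## Contents

1. Introduction
2. Main results
3. Correlation analysis

Appendix: A.1 Review of some known results; A.2 Proofs of the theorems, proposition and lemmas

References

## 1. Introduction

Let $\mathbf S_1$ and $\mathbf S_2$ be the sample covariance matrices of two independent $p$-dimensional samples, with $n_1$ and $n_2$ degrees of freedom and population covariance matrices $\boldsymbol\Sigma_1$ and $\boldsymbol\Sigma_2$. Most statistics for the hypothesis

$$H_0:\boldsymbol\Sigma_1=\boldsymbol\Sigma_2 \tag{1.1}$$

are functions of the difference $\mathbf D=\mathbf S_1-\mathbf S_2$ or of the eigenvalues of the centered ratio $\mathbf R=\mathbf S_1\mathbf S_2^{-1}-\mathbf I_p$. The two matrices have largely separate literatures. See [16, 11] for tests based on the difference, [10] for its spectrum in the complex case, and [19, 20] for the spectrum of the ratio. Zou, Lin, Zheng and Tian [21] brought them together. They obtained the joint normal limit of $T_d=\operatorname{tr}\mathbf D^2$ and $T_r=\operatorname{tr}\mathbf R^2$, showed that the limiting correlation lies strictly between zero and one, and combined the two statistics in a single test.

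Their calculation concerns one pair of statistics. We ask how much of the entire ratio spectrum is already contained in the difference. Something is always shared: by Sylvester's law of inertia, $\mathbf D$ and $\mathbf R$ have the same number of negative eigenvalues. Ostrowski's theorem adds that the quotient of corresponding eigenvalues lies between the extreme eigenvalues of $\mathbf S_2$ [9, Section 4.5]. We know of no sharper comparison. The nearest results in random matrix theory concern other pairs of dependent matrices. [6] proved asymptotic independence of individual spacings for two deformations of a Wigner matrix, and [1] established a decorrelation transition for the top eigenvalues of Wigner minors. Those results compare local statistics of two matrices, whereas we condition on the whole matrix $\mathbf D$.

We answer the question for Gaussian samples under $H_0$, with $p/n_k\to y_k\in(0,1)$ for $k=1,2$. This model is narrower than that of [21], but the conclusions cover every function of the difference. (1) When the common covariance matrix has bounded condition number, the two spectra agree eigenvalue by eigenvalue near zero after a rescaling. The agreement extends over $o(\sqrt p/\log p)$ eigenvalues. (2) For every common covariance matrix, the mutual information between $\mathbf D$ and the spectrum of $\mathbf R$ has exact order $\sqrt p$. The spectrum can also be coupled to a copy independent of $\mathbf D$ so that all but $O(\sqrt p)$ spacings nearly agree on average. (3) For $\alpha>0$, the difference explains a limiting proportion $\min(1,2\alpha)$ of the variance of the eigenvalue count of $\mathbf R$ at distance $p^{-\alpha}$ from zero. No function of the difference has correlation tending to one with $T_r$.

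Section 2 gives the results on the two spectra, and Section 3 those on correlations between statistics. The proofs are in the Appendix.

## 2. Main results

Put $n=n_1+n_2$, $\theta=n_1/n$ and $\bar\theta=1-\theta$, and let $\mathbf S=\theta\mathbf S_1+\bar\theta\mathbf S_2$ be the pooled covariance matrix. Let $d=(d_j)$ and $r=(r_j)$ be the eigenvalues of $\mathbf D$ and $\mathbf R$ in increasing order. It is convenient to express $r$ on the pooled scale,

$$\lambda_j=\frac{r_j}{1+\theta r_j},\qquad j=1,\dots,p.$$

These are the eigenvalues of $\mathbf D\mathbf S^{-1}$. Write $N(x)=\#\{j:\lambda_j\le x\}$ for their counting function and $g_j=\lambda_{j+1}-\lambda_j$ for their spacings. Mutual information is denoted by $I(\cdot\,;\cdot)$. We use the following assumptions.

- **Assumption A.** The two samples are independent and Gaussian, with arbitrary means and a common covariance matrix $\boldsymbol\Sigma>0$. Thus $n_k\mathbf S_k\sim W_p(n_k,\boldsymbol\Sigma)$.
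- **Assumption B.** As $p\to\infty$, $p/n_k\to y_k\in(0,1)$ for $k=1,2$.
- **Assumption C.** The condition number of $\boldsymbol\Sigma$ is bounded in $p$.

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $y_1,y_2$ and, where it is imposed, on the bound in Assumption C. Inequalities under Assumption B are asserted for all large $p$.

### 2.1. Joint distribution of the difference and the ratio

The first theorem holds in finite samples and is the source of the scale $\sqrt p$.

**Theorem 2.1.** *Suppose that Assumption A holds and $n_*=\min(n_1,n_2)\ge p+2$.*

(I) *There are independent $\chi^2_n/n$ variables $\xi_1,\dots,\xi_p$ and random vectors $\mathbf u_1,\dots,\mathbf u_p$ such that $\lambda$, $(\xi_j)$ and $(\mathbf u_j)$ are mutually independent and*

$$\mathbf D=\sum_{j=1}^p\lambda_j\xi_j\,\mathbf u_j\mathbf u_j^{\mathsf T}. \tag{2.1}$$

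(II) *If $F$ is continuously differentiable where no coordinate vanishes, then*

$$\operatorname{Var}\{F(\lambda)\mid\mathbf D\}\le\frac{2}{n_*-p-1}\,\mathrm E\Big\{\sum_{j=1}^p(\lambda_j\partial_jF)^2\,\Big|\,\mathbf D\Big\}. \tag{2.2}$$

*In particular, $\operatorname{Var}(\log|\lambda_j|\mid\mathbf D)\le 2/(n_*-p-1)$ for every $j$.*

**Remark 2.1.** By (I), the difference depends on each ratio eigenvalue only after an independent relative perturbation of order $p^{-1/2}$. By (II), it determines each eigenvalue to that relative accuracy when $\boldsymbol\Sigma$ is given. The $k$th eigenvalue from zero has size about $k/p$, so the uncertainty reaches the spacing $1/p$ when $k$ is about $\sqrt p$.

### 2.2. The shared eigenvalues

Near zero the ratio eigenvalues can be read directly from those of the difference. Define

$$\chi=\Big(1-\frac pn\Big)\frac{p}{\operatorname{tr}\boldsymbol\Sigma^{-1}},\qquad \hat\chi=\frac{p}{\operatorname{tr}\mathbf S^{-1}}.$$

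**Theorem 2.2.** *Under Assumptions A–C, for each $L>0$ there is $C_L$ such that, with probability at least $1-p^{-L}$,*

$$\Big|\log\frac{d_j}{\chi r_j}\Big|\le C_L\log p\,\big(p^{-1/2}+|r_j|\big),\qquad j=1,\dots,p. \tag{2.3}$$

*Consequently, if $k_p=o(\sqrt p/\log p)$, then*

$$\max_{|j-N(0)|\le k_p}p\,\big|d_j/\chi-r_j\big|\to0\quad\text{in probability}.$$

*Both statements remain true with $\hat\chi$ in place of $\chi$.*

### 2.3. The shared information

The next theorem measures the total overlap, including whatever the eigenvectors of $\mathbf D$ may reveal.

**Theorem 2.3.** *Under Assumptions A–B, $I(\mathbf D;r)$ does not depend on $\boldsymbol\Sigma$, and*

$$c\sqrt p\le I(\mathbf D;r)\le C\sqrt p. \tag{2.4}$$

*If $\boldsymbol\Sigma$ is a multiple of the identity, then $I(d;r)=I(\mathbf D;r)$. Under Assumption C,*

$$c\sqrt p/\log p\le I(d;r)\le C\sqrt p.$$

The upper bound has a concrete meaning for the spacings.

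**Theorem 2.4.** *Under Assumptions A–B, on an extension of the probability space there is a vector $\lambda'$ with the same law as $\lambda$ and independent of $\mathbf D$, whose spacings $g_j'$ satisfy*

$$\mathrm E\sum_{j=1}^{p-1}\log\frac{(g_j+g_j')^2}{4g_jg_j'}\le I(\mathbf D;r)\le C\sqrt p.$$

*Hence, for each $\varepsilon\in(0,1)$, the expected number of $j$ with $|\log(g_j/g_j')|>\varepsilon$ is at most $C\varepsilon^{-2}\sqrt p$.*

**Remark 2.2.** We have not determined whether the logarithmic factors in Theorem 2.2 and in the last assertion of Theorem 2.3 are necessary. The proofs do not cover non-Gaussian populations or $p>n_1$.

## 3. Correlation analysis

For a square-integrable statistic $T$ of the ratio spectrum, let

$$\mathcal R^2(T)=\frac{\operatorname{Var}\{\mathrm E(T\mid\mathbf D)\}}{\operatorname{Var}T}=\sup_G\operatorname{corr}^2\{T,G(\mathbf D)\}.$$

This is the largest squared null correlation that $T$ can have with a statistic of the difference. Sylvester's law gives $\mathcal R^2\{N(0)\}=1$. The following theorem shows how this changes away from zero.

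**Theorem 3.1.** *Under Assumptions A–B there is $\delta>0$ such that, for every deterministic sequence $x=x_p\in[-\delta,\delta]$,*

$$\operatorname{Var}N(x)=\{\pi^{-2}+o(1)\}\log p$$

*and*

$$\mathrm E\operatorname{Var}\{N(x)\mid\mathbf D\}=\begin{cases}O(1),&px^2=O(1),\\ \{\pi^{-2}+o(1)\}\log(px^2),&px^2\to\infty.\end{cases}$$

*In particular, $\mathcal R^2\{N(\pm p^{-\alpha})\}\to\min(1,2\alpha)$ for $\alpha>0$, and $\mathcal R^2\{N(x)\}\to0$ for fixed $0<|x|\le\delta$.*

The unconditional variance has the form known for other real ensembles [15, 3]. The conditional variance is the new part. For smooth statistics we have the following.

**Proposition 3.1.** *Under Assumptions A–B:*

(I) $\limsup_p\mathcal R^2(T_r)<1$.

(II) *For every fixed $\eta\in(0,\delta]$, $\ \liminf_p\mathcal R^2\{\sum_j\arctan(\lambda_j/\eta)\}\ge1-C\eta$.*

In the present model, part (I) extends the nondegeneracy found in Remark 2.1 of [21] from $T_d$ to all functions of the difference. Part (II) shows that no such bound holds uniformly over smooth statistics of the ratio.

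## Appendix

Section A.1 lists the known results that we use, and Section A.2 contains the proofs. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $\|\cdot\|$ for the spectral norm, and $h$ for differential entropy.

### A.1. Review of some known results

**(K1)** Let $e^{-U}$ be a probability density on an open convex set, with $\nabla^2U>0$. For locally Lipschitz $F$, the Brascamp–Lieb inequality [4] states that

$$\operatorname{Var}F\le\mathrm E\{\nabla F^{\mathsf T}(\nabla^2U)^{-1}\nabla F\}.$$

If $\nabla^2U\ge b\mathbf I$ and $F$ is 1-Lipschitz, then $\|F-\mathrm EF\|_q\le C\sqrt{q/b}$ for $q\ge1$ [2].

**(K2)** Linear functionals of a log-concave vector are log-concave. A log-concave variable with mean $\mu$ and variance $\sigma^2$ has density at most $C\sigma^{-1}e^{-c|t-\mu|/\sigma}$. If it is nonnegative, then $\sigma\le C\mu$. See [12].

**(K3)** The normal law maximizes entropy for a given covariance matrix. If $Z\in\mathbb R^M$ has a Fisher information matrix with trace $J$, then Stam's inequality gives $h(Z)\ge\frac M2\log(2\pi eM/J)$ [8]. If $(X,X')$ is the optimal quadratic coupling of two compactly supported densities, then $h\{(X+X')/2\}\ge\{h(X)+h(X')\}/2$ [13].

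**(K4)** Let $k\mathbf A\sim W_p(k,\mathbf I_p)$, with $p/k\to y\in(0,1)$. The spectrum of $\mathbf A$ lies in $[c,C]$ with probability at least $1-2e^{-cp}$. Moreover, $\|\mathbf A\|$ and $\|\mathbf A^{-1}\|$ have bounded moments of each fixed order [17, 5]. For a fixed unit vector $\mathbf v$, $k/\mathbf v^{\mathsf T}\mathbf A^{-1}\mathbf v\sim\chi^2_{k-p+1}$ [14]. Finally, a 1-Lipschitz function of a uniform unit vector in $\mathbb R^p$ deviates from its mean by more than $t$ with probability at most $2e^{-cpt^2}$ [17].

### A.2. Proofs of the theorems, proposition and lemmas

The two lemmas in Subsection A.2.3 depend only on the preparations below.

#### A.2.1. Preparatory works

**Step 1: simultaneous diagonalization.** Let $a_k=(n_k-p-1)/2$. Since $\mathbf S_1=\mathbf S+\bar\theta\mathbf D$ and $\mathbf S_2=\mathbf S-\theta\mathbf D$, the joint density of $(\mathbf S,\mathbf D)$ is proportional to

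$$\det(\mathbf S+\bar\theta\mathbf D)^{a_1}\det(\mathbf S-\theta\mathbf D)^{a_2}\exp\{-n\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf S)/2\}. \tag{A.1}$$

The substitution $\mathbf D=\mathbf S^{1/2}\mathbf M\mathbf S^{1/2}$ has Jacobian $(\det\mathbf S)^{(p+1)/2}$. It gives the classical matrix beta decomposition [14]: $n\mathbf S\sim W_p(n,\boldsymbol\Sigma)$, and $\mathbf M$ is orthogonally invariant and independent of $\mathbf S$.

Write $\mathbf M=\mathbf O\boldsymbol\Lambda\mathbf O^{\mathsf T}$ with $\boldsymbol\Lambda=\operatorname{diag}(\lambda)$, choosing the column signs of $\mathbf O$ at random. Then $\mathbf O$ is Haar distributed, and $\mathbf S,\mathbf O,\lambda$ are independent. With $\mathbf Y=\mathbf S^{1/2}\mathbf O$,

$$\mathbf S=\mathbf Y\mathbf Y^{\mathsf T},\qquad\mathbf D=\mathbf Y\boldsymbol\Lambda\mathbf Y^{\mathsf T}. \tag{A.2}$$

**Step 2: the law of $\lambda$.** On the ordered vectors with entries in $\mathcal J=(-1/\bar\theta,1/\theta)$, the density of $\lambda$ is $e^{-U}$, where

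$$U=\sum_jV(\lambda_j)-\sum_{i<j}\log(\lambda_j-\lambda_i)+\text{const},\qquad V(t)=-a_1\log(1+\bar\theta t)-a_2\log(1-\theta t).$$

Under Assumption B we have $V''\ge cp$, so

$$\mathbf v^{\mathsf T}\nabla^2U\,\mathbf v=\sum_jV''(\lambda_j)v_j^2+\sum_{i<j}\frac{(v_i-v_j)^2}{(\lambda_i-\lambda_j)^2}\ge cp|\mathbf v|^2. \tag{A.3}$$

**Step 3: integration by parts.** For a smooth function $\zeta$ on $\overline{\mathcal J}$ that vanishes at the endpoints, define

$$\mathcal L\zeta=\sum_j\{\zeta'(\lambda_j)-\zeta(\lambda_j)\partial_jU\}.$$

The density vanishes on the boundary of its domain. Therefore

$$\mathrm E(\Phi\,\mathcal L\zeta)=-\mathrm E\sum_j\zeta(\lambda_j)\partial_j\Phi \tag{A.4}$$

for smooth $\Phi(\lambda)$. For real $\zeta$, take $\Phi=\mathcal L\zeta$ and use $\mathrm E\mathcal L(\zeta\zeta')=0$ to obtain

$$\mathrm E(\mathcal L\zeta)^2=\mathrm E\Big[\sum_j(\zeta'^2+V''\zeta^2)(\lambda_j)+\sum_{i<j}\Big\{\frac{\zeta(\lambda_i)-\zeta(\lambda_j)}{\lambda_i-\lambda_j}\Big\}^2\Big]. \tag{A.5}$$

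**Step 4: smoothing.** For $z=x+\mathrm i\eta$ with $\eta>0$, put

$$m(z)=\frac1p\sum_j\frac1{\lambda_j-z},\qquad\omega(t)=(1+\bar\theta t)(1-\theta t),\qquad\zeta_z(t)=\frac{\omega(t)}{t-z}.$$

Since $V''\omega^2\le Cp$, (A.5) gives $\|\mathcal L\omega\|_2\le Cp$. Define also

$$N_\eta(x)=\sum_j\Big(\frac12+\frac1\pi\arctan\frac{x-\lambda_j}\eta\Big),\qquad P_\eta(t)=\frac{\eta}{\pi\{(t-x)^2+\eta^2\}}.$$

Then

$$\partial_xN_\eta=\frac p\pi\operatorname{Im}m,\qquad\partial_\eta N_\eta=\frac p\pi\operatorname{Re}m,\qquad\partial_jN_\eta=-P_\eta(\lambda_j). \tag{A.6}$$

#### A.2.2. Proofs of the theorems and the proposition

*Proof of Theorem 2.1.* (I) The matrix $\mathbf Y$ is independent of $\lambda$ and right orthogonally invariant, and $n\mathbf Y\mathbf Y^{\mathsf T}$ is Wishart. Its density is therefore proportional to

$$|\det\mathbf Y|^{n-p}\exp\{-n\operatorname{tr}(\mathbf Y^{\mathsf T}\boldsymbol\Sigma^{-1}\mathbf Y)/2\}.$$

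Write its $j$th column as $\sqrt{\xi_j}\,\mathbf u_j$, where $\mathbf u_j^{\mathsf T}\boldsymbol\Sigma^{-1}\mathbf u_j=1$. In these polar coordinates the density factors as

$$|\det(\mathbf u_1,\dots,\mathbf u_p)|^{n-p}\prod_j\xi_j^{n/2-1}e^{-n\xi_j/2}.$$

Together with (A.2), this proves (I).

(II) Given $\mathbf D$, (A.1) is a density for $\mathbf S$ on a convex set. In the symmetric direction $\mathbf Y\mathbf E\mathbf Y^{\mathsf T}$, the second derivative of its negative logarithm equals

$$\sum_{i,j}E_{ij}^2\Big\{\frac{a_1}{(1+\bar\theta\lambda_i)(1+\bar\theta\lambda_j)}+\frac{a_2}{(1-\theta\lambda_i)(1-\theta\lambda_j)}\Big\}\ge\min(a_1,a_2)\sum_jE_{jj}^2.$$

The inequality holds because one of the positive numbers $1+\bar\theta\lambda_j$ and $1-\theta\lambda_j$ is at most one.

The eigenvalues $\lambda_j$ are locally Lipschitz in $\mathbf S$ and almost surely simple. They never vanish when $\mathbf D$ is invertible. The derivative of $\lambda_j$ in the same direction is $-\lambda_jE_{jj}$. The Cauchy–Schwarz inequality and (K1) now give (2.2). $\square$

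Each part has a consequence that we use later. First, if $\zeta(0)=0$, put

$$\mathcal M\zeta=\frac n2\sum_j\frac{\zeta(\lambda_j)}{\lambda_j}(\xi_j-1).$$

Then

$$\mathrm E(\mathcal L\zeta+\mathcal M\zeta\mid\mathbf D)=0,\qquad\mathrm E(\mathcal M\zeta\mid\lambda)=0,\qquad\mathrm E|\mathcal M\zeta|^2=\frac n2\,\mathrm E\sum_j\Big|\frac{\zeta(\lambda_j)}{\lambda_j}\Big|^2. \tag{A.7}$$

Only the first identity needs proof. For bounded $G$, let $\Phi(\lambda)=\mathrm E\{G(\mathbf D)\mid\lambda\}$. Differentiating the density of $\lambda_j\xi_j$ in (2.1) gives

$$\lambda_j\partial_j\Phi=\tfrac n2\,\mathrm E\{G(\mathbf D)(\xi_j-1)\mid\lambda\}.$$

Hence $\zeta(\lambda_j)\Phi$ is Lipschitz in $\lambda_j$, also across zero, and (A.4) applies.

Second, since $t^2P_\eta(t)^2\le C(x^2/\eta+\eta)P_\eta(t)$, inequality (2.2) and Lemma A.1 give

$$\mathrm E\operatorname{Var}\{N_\eta(x)\mid\mathbf D\}\le C(x^2/\eta+\eta),\qquad|x|\le\delta,\quad 1/p\le\eta\le\delta. \tag{A.8}$$

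*Proof of Theorem 2.2.* Constants in this proof may depend on $L$. Let

$$\mathbf W=\hat\chi(\mathbf Y^{\mathsf T}\mathbf Y)^{-1}=\hat\chi\,\mathbf O^{\mathsf T}\mathbf S^{-1}\mathbf O,\qquad\mathbf B=\mathbf W-\mathbf I_p,$$

so that $\operatorname{tr}\mathbf B=0$. The following hold together with probability at least $1-p^{-L}$.

(a) $c\mathbf I_p\le\mathbf W\le C\mathbf I_p$ and $|\log(\hat\chi/\chi)|\le C\sqrt{\log p/p}$.

(b) $\#\{j:|\lambda_j-x|\le\eta\}\le Cp\eta$ for all $|x|\le\delta$ and $\eta\ge p^{-1}\log p$.

(c) $\|\mathbf B_{JJ}\|\le C\sqrt{(|J|+\log p)/p}$ for every interval $J$ of indices.

Here (a) follows from (K4), Assumption C, and a chi-square tail bound for each diagonal entry of $\mathbf S^{-1}$. For (b), use (A.17) with $q$ a large multiple of $\log p$, and take a union bound over $x\in p^{-1}\mathbb Z$ and dyadic $\eta$. For (c), condition on $\mathbf S$. For each fixed unit vector $\mathbf v$, the form $\mathbf v^{\mathsf T}\mathbf B\mathbf v$ has mean zero and obeys the tail bound in (K4). Take a union bound over a $1/4$-net of size $9^{|J|}$ and over the at most $p^2$ intervals.

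Work on this event. For $s\in[0,1]$, let $x_j(s)$ be the ordered roots of

$$\det\{\boldsymbol\Lambda-x(\mathbf I_p+s\mathbf B)\}=0.$$

By (A.2), $x_j(0)=\lambda_j$ and $x_j(1)=d_j/\hat\chi$. By (a) and Ostrowski's theorem, $c\le x_j(s)/\lambda_j\le C$. The roots are Lipschitz in $s$. For almost every $s$, writing $x=x_j(s)$, there is a unit vector $\boldsymbol\psi$ such that

$$(\boldsymbol\Lambda-x)\boldsymbol\psi=sx\mathbf B\boldsymbol\psi,\qquad\frac{\mathrm d}{\mathrm ds}\log|x_j(s)|=-\frac{\boldsymbol\psi^{\mathsf T}\mathbf B\boldsymbol\psi}{1+s\boldsymbol\psi^{\mathsf T}\mathbf B\boldsymbol\psi}. \tag{A.9}$$

The denominator is at least $c$. We claim that

$$|\boldsymbol\psi^{\mathsf T}\mathbf B\boldsymbol\psi|\le C\log p\,(p^{-1/2}+|x|).$$

For $|x|>\delta$ this follows from (a). Otherwise put $\eta=C_0\log p\,(x^2+1/p)$, with $C_0\ge1$ to be chosen, and let $\mathbf A=|\boldsymbol\Lambda-x|+\eta\mathbf I_p$. Partition the indices into the $O(\log p)$ sets

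$$J_i=\{k:2^i\eta\le A_{kk}<2^{i+1}\eta\},\qquad i\ge0.$$

For $i\le l$, (b) shows that $J_i\cup J_l$ lies in an index interval of size at most $Cp2^l\eta$. By (c), the $(J_i,J_l)$ block of $\mathbf A^{-1/2}\mathbf B\mathbf A^{-1/2}$ has norm at most $C(2^i\eta)^{-1/2}$. Summing the squares of these norms gives

$$b:=\|\mathbf A^{-1/2}\mathbf B\mathbf A^{-1/2}\|\le C\sqrt{\log p/\eta},$$

with $C$ independent of $C_0$. Choose $C_0$ so that $|x|b\le1/2$.

Multiply the first equation in (A.9) by $\boldsymbol\psi^{\mathsf T}\operatorname{sgn}(\boldsymbol\Lambda-x)$. This yields

$$\boldsymbol\psi^{\mathsf T}\mathbf A\boldsymbol\psi-\eta\le|x|b\,\boldsymbol\psi^{\mathsf T}\mathbf A\boldsymbol\psi,$$

so $\boldsymbol\psi^{\mathsf T}\mathbf A\boldsymbol\psi\le2\eta$. Hence $|\boldsymbol\psi^{\mathsf T}\mathbf B\boldsymbol\psi|\le2b\eta$, which proves the claim.

Integrating (A.9) and using (a), we obtain

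$$\Big|\log\frac{d_j}{\chi\lambda_j}\Big|\le C\min\{1,\ \log p\,(p^{-1/2}+|\lambda_j|)\}, \tag{A.10}$$

and the same bound with $\hat\chi$. Since $r_j>-1$, we have $|\lambda_j|+|\log(\lambda_j/r_j)|\le C|r_j|$, and (2.3) follows.

Finally, (A.18) shows that, with probability tending to one, $|r_j|\le C(k_p+\log p)/p$ whenever $|j-N(0)|\le k_p$. Substitution in (2.3) proves the second assertion. $\square$

*Proof of Theorem 2.3.* Whitening both samples by $\boldsymbol\Sigma^{-1/2}$ leaves $r$ unchanged and transforms $\mathbf D$ bijectively. Thus $I(\mathbf D;r)$ is free of $\boldsymbol\Sigma$. For spherical $\boldsymbol\Sigma$, the law of $\mathbf D$ given $(d,r)$ is uniform on the matrices with spectrum $d$, so $I(d;r)=I(\mathbf D;r)$. In general $I(d;r)\le I(\mathbf D;r)$. Steps 1–3 prove the upper bound, and Step 4 proves both lower bounds.

**Step 1: reduction to a determinant.** Put $\nu_j=\lambda_j\xi_j$, $s_j=\|\lambda_j\|_2$ and $\mathbf s=\operatorname{diag}(s_j)$. By (2.1), $\lambda\to\nu\to\mathbf D$ is a Markov chain. Hence

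$$I(\mathbf D;r)\le I(\nu;\lambda)=h(\nu)-\sum_j\mathrm E\log|\lambda_j|-p\,h(\xi_1).$$

We have $\operatorname{Cov}\nu=\operatorname{Cov}\lambda+2\mathbf s^2/n$, and Stirling's formula gives $h(\xi_1)=\frac12\log(4\pi e/n)+O(1/n)$. By (K3),

$$I(\mathbf D;r)\le\frac12\log\det\Big\{\mathbf I_p+\frac n2\mathbf s^{-1}(\operatorname{Cov}\lambda)\mathbf s^{-1}\Big\}+\sum_j(\log s_j-\mathrm E\log|\lambda_j|)+C. \tag{A.11}$$

**Step 2: the sum in (A.11).** Let $k_j=|j-\mathrm EN(0)|$. Apply (A.18) with large fixed $q$. It gives $\delta_1>0$ such that, outside an event of probability $O(p^{-3})$, every $\lambda_j$ with $p^{1/4}\le k_j\le\delta_1p$ has the sign of $j-\mathrm EN(0)$ and satisfies

$$ck_j/p\le|\lambda_j|\le\min(Ck_j/p,\ \delta/2). \tag{A.12}$$

Using monotonicity for larger $k_j$, we get $s_j\ge|\mathrm E\lambda_j|\ge ck_j/p$ whenever $k_j\ge p^{1/4}$. Also $\operatorname{Cov}\lambda\le Cp^{-1}\mathbf I_p$ by (K1) and (A.3).

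A log-concave variable $X$ with mean $\mu$ and variance $\sigma^2$ satisfies

$$\log\|X\|_2-\mathrm E\log|X|\le C\min(1,\sigma^2/\mu^2).$$

For $|\mu|\le\sigma$, this follows from the bounded density of $X/\sigma$. For $|\mu|>\sigma$, put $t=X/\mu-1$. Use $\log(1+t)\ge t-t^2$ on $|t|\le1/2$, and the exponential density bound in (K2) elsewhere.

The sum in (A.11) is therefore at most $C\sum_j\min(1,p/k_j^2)\le C\sqrt p$.

**Step 3: the determinant.** Partition the indices into the following groups:

- the central group $k_j<p^{1/4}$;
- the shells $K\le k_j<2K$ on each side, for $K=p^{1/4},2p^{1/4},\dots$ with $2K\le\delta_1p$;
- the two remaining outer groups.

Replace $s_j$ by its lower bound $cK/p$ on a shell and by $c$ on an outer group. This can only increase the determinant.

Bisect each noncentral group recursively into nearly equal intervals. To each interval $J$ that is split, attach a unit vector $\mathbf e_J$ that is supported on $J$, constant on each half, and has sum zero. These vectors, the normalized indicators of the noncentral groups, and the central coordinate vectors form an orthonormal basis. Apply Hadamard's inequality in this basis. The central vectors contribute $O(p^{1/4}\log p)$ to the log determinant, and the indicators contribute $O(\log^2p)$.

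Let $w_J=\lambda_{\max J}-\lambda_{\min J}$. By (A.3),

$$\mathbf v^{\mathsf T}\nabla^2U\,\mathbf v\ge w_J^{-2}\sum_{i<j\text{ in }J}(v_i-v_j)^2\ge|J|\,w_J^{-2}(\mathbf e_J^{\mathsf T}\mathbf v)^2.$$

Thus (K1) gives

$$\operatorname{Var}(\mathbf e_J^{\mathsf T}\lambda)\le\frac{\mathrm Ew_J^2}{|J|}\le\sum_{j,\,j+1\in J}\mathrm Eg_j^2. \tag{A.13}$$

For an outer group, use $\log(1+t)\le\sqrt t$ and the bound $\|w_J\|_2\le C\,\mathrm Ew_J$ from (K2). At each depth of the bisection, $\sum_Jw_J\le C$. The contribution of the group is at most

$$C\sqrt n\sum_J|J|^{-1/2}\,\mathrm Ew_J\le C\sqrt p.$$

For a shell, let $\operatorname{dist}(x)=\min_j|\lambda_j-x|$. If $|x|\le\delta/2$ and $1\le u\le\delta p/2$, then (A.18) gives

$$\Pr\{\operatorname{dist}(x)>u/p\}\le Cu^{-2}\log^2(2+u).$$

Since $\operatorname{dist}(x)\le C$, it follows that $\mathrm E\operatorname{dist}(x)\le C/p$. The integral of $\operatorname{dist}$ over the $j$th gap is $g_j^2/4$. By (A.12), the sum of $\mathrm Eg_j^2$ within the shell is therefore at most $CK/p^2$.

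There are at most $2^i$ intervals at depth $i$. By (A.13) and concavity, the shell contributes at most

$$\sum_{2^i\le2K}2^i\log\Big(1+\frac{Cp}{2^iK}\Big)\le C\min\big(p^{1/4}K^{1/2},\ p^{3/4}K^{-1/2}\big).$$

Here we used $\log(1+t)\le Ct^{1/4}$ and $\log(1+t)\le Ct^{3/4}$. The sum over dyadic $K$ is $O(\sqrt p)$, which proves the upper bound.

**Step 4: the lower bounds.** Fix a smooth $\varphi$ supported in $(-1,1)$ with $\int\varphi'^2=1$. Now let $K$ be a large constant. The constants below do not depend on $K$, provided $p$ is large enough.

Put $\eta=K/p$ and $\tau=p^{-1/2}$. Choose $M\ge cp\tau/K$ disjoint intervals $(x_l-\eta,x_l+\eta)$ inside $[-\tau,\tau]$. With $\rho$ as in Lemma A.2, define

$$Z_l=\sum_j\varphi\Big(\frac{\lambda_j-x_l}\eta\Big),\qquad\zeta_l(t)=\frac1{p\rho(x_l)}\varphi'\Big(\frac{t-x_l}\eta\Big),\qquad T_l=\sum_j\zeta_l(\lambda_j)\partial_jZ_l.$$

Integration by parts against the counting function and (A.18) give $\|T_l-1\|_2\le CK^{-1}\log K$. With $z=x_l+\mathrm i\eta$, we also have

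$$\Big|\frac{\zeta_l(t)-\zeta_l(t')}{t-t'}\Big|\le\frac{C\eta^2}{K|t-z||t'-z|}.$$

Hence (A.5), (A.15) and (A.17) yield $\mathrm E(\mathcal L\zeta_l)^2\le C+C\,\mathrm E\{\operatorname{Im}m(z)\}^2\le C$.

Let $\tilde Z=Z+K^{-1/2}G$, where $G$ is an independent standard normal vector. Since the intervals are disjoint, $\sum_j\zeta_l(\lambda_j)\partial_jZ_{l'}=0$ for $l'\ne l$. For smooth compactly supported $F$, (A.4) and Gaussian integration by parts give

$$\mathrm E\,\partial_lF(\tilde Z)=\mathrm E\big[F(\tilde Z)\{-\mathcal L\zeta_l+K^{1/2}(1-T_l)G_l\}\big].$$

Up to sign, the $l$th score of $\tilde Z$ is thus the conditional expectation of the expression in braces. Its second moment is at most $C$, so $h(\tilde Z)\ge-CM$ by (K3).

On the other hand, (2.2) and (A.17) give

$$\mathrm E\operatorname{Var}(Z_l\mid\mathbf D)\le\frac{C\tau^2K}{p\eta^2}=\frac CK.$$

Therefore $h(\tilde Z\mid\mathbf D)\le\frac M2\log(C/K)$, and

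$$I(\mathbf D;r)\ge I(\mathbf D;\tilde Z)\ge\frac M2\log(cK).$$

Fixing $K$ large proves (2.4).

Under Assumption C, repeat the argument with $\tau=(K\sqrt p\log p)^{-1}$. Let $\hat Z_l$ be $Z_l$ with $d_j/\chi$ in place of $\lambda_j$. By (A.10) with $L=3$, outside an event of probability $p^{-3}$, every index contributing to either sum satisfies $|d_j/\chi-\lambda_j|\le C/(Kp)$. It follows from (A.17) that

$$\mathrm E\operatorname{Var}(Z_l\mid d)\le\mathrm E(Z_l-\hat Z_l)^2\le C/K^2+C/p\le C/K.$$

The same entropy comparison gives $I(d;r)\ge c\sqrt p/\log p$. $\square$

*Proof of Theorem 2.4.* We use the standard derivation of transport inequalities from displacement convexity; compare [2, 7]. Given $\mathbf D$, couple the conditional law of $\lambda$ with the law $e^{-U}$ optimally for quadratic cost. The coupling can be chosen measurably in $\mathbf D$ [18, Corollary 5.22]. Its second component $\lambda'$ is independent of $\mathbf D$.

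Let $\bar\lambda=(\lambda+\lambda')/2$, and compute expectations and entropies conditionally on $\mathbf D$. Nonnegativity of relative entropy and (K3) give

$$2\,\mathrm EU(\bar\lambda)\ge2h(\bar\lambda)\ge h(\lambda)+h(\lambda').$$

Since $h(\lambda')=\mathrm EU(\lambda')$, it follows that

$$\mathrm E\{U(\lambda)+U(\lambda')-2U(\bar\lambda)\}\le\mathrm EU(\lambda)-h(\lambda).$$

The right side averages over $\mathbf D$ to $I(\mathbf D;r)$. The function $U+\sum_j\log g_j$ is convex, so the expression in braces is at least $\sum_j\log\{(g_j+g_j')^2/(4g_jg_j')\}$. Each summand equals $2\log\cosh\{\frac12\log(g_j/g_j')\}$, which gives the last assertion. $\square$

*Proof of Theorem 3.1.* Take $\delta$ from Lemma A.1. If $px^2=O(1)$, the conditional bound follows from (A.8) and (A.19) with $\eta=1/p$.

For the other assertions, fix $K\ge1$ and put $\eta_1=K/p$. Let $\eta_2\le\delta$ satisfy $p\eta_2\to\infty$, and consider $H=N_{\eta_1}(x)-N_{\eta_2}(x)$. By (A.6) and (A.16), $H$ is the sum of a constant, a variable bounded in $L^2$, and $\mathcal L\zeta$, where

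$$\zeta(t)=\frac2{\pi p}\operatorname{Re}\int_{\eta_1}^{\eta_2}\frac{\zeta_{x+\mathrm i\eta}(t)}{\kappa(x+\mathrm i\eta)}\,\mathrm d\eta.$$

We have $\kappa(x+\mathrm i\eta)=2\pi\mathrm i\,\omega(x)\rho(x)+O(\eta)$ and $\omega(t)=\omega(x)+O(|t-x|)$. Hence, uniformly in $t\in\mathcal J$,

$$\zeta(t)=\frac{\ell(t)}{\pi^2\rho(x)p}+O(1/p),\qquad\ell(t)=\frac12\log\frac{(t-x)^2+\eta_2^2}{(t-x)^2+\eta_1^2}.$$

By (A.4) and (A.6),

$$\operatorname{Cov}(H,\mathcal L\zeta)=\mathrm E\sum_j\zeta(\lambda_j)(P_{\eta_1}-P_{\eta_2})(\lambda_j).$$

To evaluate this, note that (A.17) implies

$$\mathrm E\sum_jf(|\lambda_j-x|)\le C\Big\{f(0)+p\int_0^\infty f\Big\}$$

for nonincreasing $f\ge0$. We also have $\int_{\mathbb R}\ell\le\pi\eta_2$, $P_{\eta_2}\le1/(\pi\eta_2)$, and

$$0\le\{\log(\eta_2/\eta_1)-\ell(t)\}P_{\eta_1}(t)\le C\eta_1^{-1}(1+|t-x|/\eta_1)^{-3/2}.$$

So the $O(1/p)$ term in $\zeta$, the term with $P_{\eta_2}$, and the replacement of $\ell$ by $\log(\eta_2/\eta_1)$ each contribute $O(1)$. Lemma A.1 gives $p^{-1}\mathrm E\sum_jP_{\eta_1}(\lambda_j)=\rho(x)+O(1/K)$. Finally, $\operatorname{Var}H=\operatorname{Cov}(H,\mathcal L\zeta)+O(\sqrt{\operatorname{Var}H})$. We conclude that

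$$\operatorname{Var}H=\{\pi^{-2}+O(1/K)+o(1)\}\log(p\eta_2). \tag{A.14}$$

Moreover, $\|N(x)-N_{\eta_1}(x)\|_2\le CK$ by (A.19).

For the unconditional variance, take $\eta_2=\delta$. Then $\operatorname{Var}N_\delta(x)\le C$ by (K1). Let $p\to\infty$ and then $K\to\infty$ in (A.14).

For the conditional variance when $px^2\to\infty$, take $\eta_2=x^2$. Then $\mathrm E\operatorname{Var}\{N_{\eta_2}(x)\mid\mathbf D\}\le C$ by (A.8). Write

$$\zeta_z(t)=\frac{t\,\omega(t)}{z(t-z)}-\frac{\omega(t)}z.$$

The first term vanishes at $t=0$, so (A.7) applies to it. For the second we use $\|\mathcal L\omega\|_2\le Cp$. Since $\mathrm E\sum_j|\lambda_j-z|^{-2}\le Cp/\eta$, we obtain

$$\|\mathrm E(\mathcal L\zeta_z\mid\mathbf D)\|_2\le\frac{Cp}{|x|\sqrt\eta},\qquad1/p\le\eta\le\delta.$$

Integration over $\eta_1\le\eta\le x^2$ gives $\|\mathrm E(\mathcal L\zeta\mid\mathbf D)\|_2\le C$. Therefore

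$$\mathrm E\operatorname{Var}(H\mid\mathbf D)=\operatorname{Var}H+O(1).$$

The map $T\mapsto\{\mathrm E\operatorname{Var}(T\mid\mathbf D)\}^{1/2}$ is a seminorm, so the result again follows from (A.14). $\square$

*Proof of Proposition 3.1.* (I) We have $\partial_jT_r=2r_j(1+\theta r_j)^2$. By (K1) and (K4),

$$\operatorname{Var}T_r\le C\,\mathrm E(1+\max_j|r_j|)^6\le C.$$

Take $\zeta(t)=t\varphi(t)$ for a fixed nonzero smooth $\varphi\ge0$ supported in $(-\delta,\delta)$, and let $X=\mathcal L\zeta+\mathcal M\zeta$. By (A.5) and (A.7), $\mathrm E(X\mid\mathbf D)=0$ and $\mathrm EX^2\le Cp^2$. By (A.4) and (A.18),

$$-\mathrm E(T_rX)=\mathrm E\sum_j\zeta(\lambda_j)\partial_jT_r\ge cp.$$

The Cauchy–Schwarz inequality gives $\mathrm E\operatorname{Var}(T_r\mid\mathbf D)\ge c$, which proves (I).

(II) The statistic is an affine function of $N_\eta(0)$. By (A.4) and (A.18),

$$\operatorname{Cov}\{N_\eta(0),\mathcal L\omega\}=\mathrm E\sum_j\omega(\lambda_j)P_\eta(\lambda_j)\ge cp$$

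for large $p$, with $c$ independent of $\eta$. Hence $\operatorname{Var}N_\eta(0)\ge c$. Now apply (A.8) with $x=0$. $\square$

#### A.2.3. Technical lemmas

Assumptions A–B are in force. The first lemma adapts the moment argument of Bourgade, Mody and Pain [3] to the Jacobi density of $\lambda$.

**Lemma A.1.** *There is $\delta\in(0,1/4)$ with the following property. On $|z|\le3\delta$ there are deterministic analytic functions $m_\pm$, depending on $p$, with $|m_\pm|\le C$, $\pm\operatorname{Im}m_\pm\ge c$ and $m_-(z)=\overline{m_+(\bar z)}$. For $\eta=\operatorname{Im}z>0$ and $q\ge1$, the difference $\Delta=m-m_+$ satisfies*

$$\|\Delta(z)\|_q\le\frac{C\sqrt q}{p\eta}. \tag{A.15}$$

*Moreover, with $\kappa=\omega\,(m_+-m_-)$, for $|x|\le\delta$ and $0<\eta\le\delta$,*

$$\Big\|p\Delta(z)+\frac{2}{p\kappa(z)}\mathcal L\zeta_z\Big\|_2\le C\Big(1+\frac1{p\eta^2}\Big). \tag{A.16}$$

*Proof.* Put $\beta=\bar\theta-\theta$ and $\gamma=\theta\bar\theta$. Then

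$$\zeta_z(t)=\frac{\omega(z)}{t-z}+\omega'(z)-\gamma(t-z),\qquad2\omega(t)V'(t)=(p+1)\beta+\gamma(n-2p-2)t.$$

Substitution in the definition of $\mathcal L$ gives the exact identity

$$\mathcal L\zeta_z=-\frac{p^2}2\Big\{Q_z(m)+\frac{\omega(z)m'}p\Big\},$$

where

$$Q_z(w)=\omega(z)w^2+\frac{(p+1)\beta+\gamma(n-2p-2)z}p\,w+\frac{\gamma(n-p-1)}p.$$

At $z=0$ the discriminant tends to $1-4/(y_1+y_2)<-1$. For small $\delta$, the roots $m_\pm$ therefore have the stated properties. Since $\operatorname{Im}m>0$, we have $|m-m_-|\ge c(1+|\Delta|)$. Writing $Q=Q_z(m)$, we get $|Q|\ge c|\Delta|(1+|\Delta|)$.

For an integer $q\ge1$, apply (A.4) with $\Phi=Q^{q-1}\bar Q^q$. Use the bounds

$$|m'|\le\frac{\operatorname{Im}m}\eta,\qquad\frac1p\sum_j|\lambda_j-z|^{-3}\le\frac{\operatorname{Im}m}{\eta^2},\qquad|Q_z'(m)|+\operatorname{Im}m\le C(1+|\Delta|).$$

With $X=(1+|\Delta|)/(p\eta)$, they give

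$$\mathrm E|Q|^{2q}\le C\,\mathrm E(|Q|^{2q-1}X)+Cq\,\mathrm E(|Q|^{2q-2}X^2).$$

Hölder's inequality yields $\|Q\|_{2q}\le C\sqrt q\,\|X\|_{2q}$. Thus $t=\|\Delta\|_{2q}$ satisfies $t+t^2\le C\sqrt q\,(1+t)/(p\eta)$, which proves (A.15).

Finally, $Q=\kappa\Delta+\omega\Delta^2$. Cauchy's formula on a circle of radius $\eta/2$ gives $\|m'\|_2\le C+C/(p\eta^2)$. Inserting these in the exact identity, and using (A.15) with $q=4$, proves (A.16). $\square$

**Lemma A.2.** *Let $\rho=\pi^{-1}\operatorname{Im}m_+$ on $[-\delta,\delta]$. For $|x|\le\delta$, $\eta>0$ and $q\ge1$,*

$$\|\#\{j:|\lambda_j-x|\le\eta\}\|_q\le C(p\eta+\sqrt q). \tag{A.17}$$

*For $-\delta\le x<x'\le\delta$,*

$$\Big\|N(x')-N(x)-p\int_x^{x'}\rho\Big\|_q\le C_q\log\{2+p(x'-x)\},\qquad\|N(0)-\mathrm EN(0)\|_q\le C_q\log p. \tag{A.18}$$

*For $|x|\le\delta$ and $1/p\le\eta\le\delta$,*

$$\|N(x)-N_\eta(x)\|_q\le C_q\,p\eta. \tag{A.19}$$

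*Proof.* The count in (A.17) is at most $2p\eta\operatorname{Im}m(x+\mathrm i\eta)$. So (A.15) applies when $\eta\le\delta$, and the bound is trivial otherwise.

Next, the elementary estimate

$$1_{\{t\ge0\}}-\frac12-\frac{\arctan t}\pi=\frac{t}{\pi(1+t^2)}+O\Big(\frac1{1+t^2}\Big)$$

gives $|N(x)-N_\eta(x)|\le Cp\eta|m(x+\mathrm i\eta)|$. This proves (A.19).

It now suffices to prove (A.18) for $N_{1/p}$. By (A.6),

$$N_{1/p}(x')-N_{1/p}(x)=\frac p\pi\operatorname{Im}\int_{x+\mathrm i/p}^{x'+\mathrm i/p}(m_++\Delta)\,\mathrm dz.$$

The term with $m_+$ equals $p\int_x^{x'}\rho+O(1)$. For the term with $\Delta$, replace the path by the other three sides of the rectangle with top at height $\max\{1/p,(x'-x)/2\}$, and apply (A.15). This proves the first bound in (A.18).

By (A.6) and (A.15), $N_{1/p}(0)-N_\delta(0)$ differs from a constant by at most $C_q\log p$ in $L^q$. The function $N_\delta(0)$ is $C\sqrt p$-Lipschitz in $\lambda$, so its centered $L^q$ norm is bounded by (K1) and (A.3). This proves the second bound. $\square$

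## References

[1] BAO, Z., CIPOLLONI, G., ERDŐS, L., HENHEIK, J. and KOLUPAIEV, O. (2025). Decorrelation transition in the Wigner minor process. arXiv:2503.06549.

[2] BOBKOV, S. G. and LEDOUX, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, **10** 1028–1052.

[3] BOURGADE, P., MODY, K. and PAIN, M. (2022). Optimal local law and central limit theorem for β-ensembles. *Communications in Mathematical Physics*, **390** 1017–1079.

[4] BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, **22** 366–389.

[5] CHEN, Z. and DONGARRA, J. J. (2005). Condition numbers of Gaussian random matrices. *SIAM Journal on Matrix Analysis and Applications*, **27** 603–620.

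[6] CIPOLLONI, G., ERDŐS, L. and SCHRÖDER, D. (2021). Quenched universality for deformed Wigner matrices. arXiv:2106.10200.

[7] CORDERO-ERAUSQUIN, D. (2017). Transport inequalities for log-concave measures, quantitative forms, and applications. *Canadian Journal of Mathematics*, **69** 481–501.

[8] DEMBO, A., COVER, T. M. and THOMAS, J. A. (1991). Information theoretic inequalities. *IEEE Transactions on Information Theory*, **37** 1501–1518.

[9] HORN, R. A. and JOHNSON, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

[10] KUMAR, S. and CHARAN, S. S. (2020). Spectral statistics for the difference of two Wishart matrices. arXiv:2011.07362.

[11] LI, J. and CHEN, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Annals of Statistics*, **40** 908–940.

[12] LOVÁSZ, L. and VEMPALA, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, **30** 307–358.

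[13] McCANN, R. J. (1997). A convexity principle for interacting gases. *Advances in Mathematics*, **128** 153–179.

[14] MUIRHEAD, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.

[15] O'ROURKE, S. (2010). Gaussian fluctuations of eigenvalues in Wigner random matrices. *Journal of Statistical Physics*, **138** 1045–1066.

[16] SCHOTT, J. R. (2007). A test for the equality of covariance matrices when the dimension is large relative to the sample sizes. *Computational Statistics & Data Analysis*, **51** 6535–6542.

[17] VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[18] VILLANI, C. (2009). *Optimal Transport: Old and New*. Springer, Berlin.

[19] WACHTER, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Annals of Statistics*, **8** 937–957.

[20] ZHENG, S. (2012). Central limit theorems for linear spectral statistics of large dimensional F-matrices. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **48** 444–476.

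[21] ZOU, T., LIN, R., ZHENG, S. and TIAN, G.-L. (2021). Two-sample tests for high-dimensional covariance matrices using both difference and ratio. *Electronic Journal of Statistics*, **15** 135–210.
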